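# Optimal error bounds for empirical distributions of sequences of graph statistics in networks with dependent edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree distributions and similar summaries are usually computed from one observed network whose edges may be dependent. Stewart (2024) bounded their $\ell_\infty$-error through the squared row sums of a matrix of total variation influences, with a factor logarithmic in the number of categories. We replace the row sums by a smaller functional of the same matrix, and the number of categories by an effective dimension. The resulting bound needs no new assumption, implies both bounds of Stewart's main theorem, and can be smaller by a power of the network size. When one matrix dominates the influences of all categories, the bound is dimension-free. In that case we determine the minimax error up to a universal constant, for every influence matrix and every confidence level of at least 80%.

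*Keywords:* Concentration inequalities, empirical distributions of graph statistics, minimax estimation, network data

## 1. Introduction

Let $X$ be a simple random graph, directed or undirected, on $N\ge3$ nodes. We work in the setting of Stewart [17]. Each unit $j\in\{1,\dots,M\}$ carries mutually exclusive events $\mathcal G_{0,j},\dots,\mathcal G_{p,j}$ determined by $X$. For $k\in\{0,\dots,p\}$, put

$$B_{k,j}=\mathbb 1(\mathcal G_{k,j}),\qquad s_k=\sum_{j=1}^M B_{k,j},\qquad \widehat F_{N,k}=\frac{s_k}{M},\qquad F_{N,k}=\mathbb E\,\widehat F_{N,k}.$$

The *label* $Y_j$ is the index $k$ for which $\mathcal G_{k,j}$ occurs, or an extra symbol if none occurs. For the degree distribution, $M=N$, $p=N-1$, and $Y_j$ is the degree of node $j$.

The main result of [17], its Theorem 1, gives two bounds on the error of $\widehat F_N$. They involve coefficients $\mathcal D_N$ and $\mathcal C_N$, recalled in Definition 1 below. With probability at least $1-2/\max\{M,1+p\}^2$,

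$$\|\widehat F_N-F_N\|_\infty<\sqrt{\frac{3\,\mathcal D_N\log\max\{M,1+p\}}{2M}},\tag{1}$$

and with probability at least $1-\alpha$,

$$\|\widehat F_N-F_N\|_\infty<\sqrt{\frac{1+|\mathcal C_N|}{\alpha M}}.\tag{2}$$

Bound (2) deteriorates quickly as $\alpha$ decreases. Bound (1) charges a logarithm for the number of categories, and it can lose much more through $\mathcal D_N$. If every unit strongly influences $b$ others, then $\mathcal D_N$ is of order $b^2$, so (1) is uninformative once $b\ge\sqrt M$.

The latter loss is avoidable. The conditional probability of one event is a martingale in $[0,1]$, so its squared increments have a bounded expected sum. A unit therefore cannot respond fully to everything that is able to influence it. We show that this constraint can be built into an exponential inequality, and that the resulting bound is optimal up to a constant.

Our contributions are:

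1. A bound implying both (1) and (2), in which $\mathcal D_N$ is replaced by a coefficient $\mathcal L_N\le \mathcal D_N$ computed from the same influences (Theorem 1). In the situation above, $\mathcal L_N=O(b)$.
2. A bound that does not depend on $p$ when one matrix dominates the influences of all categories (Theorem 2).
3. A matching lower bound for every influence matrix and every estimator (Theorem 3).
4. The exact consistency threshold under strong local and weak global dependence, and a bound for degree distributions under a condition on the edges (Corollaries 1 and 2).

Section 1.1 discusses earlier work, Section 2 states the results, and Section 3 concludes. Proofs are in the Appendix.

### 1.1. Related work

Two lines of work on concentration are closest to ours.

The first bounds martingale increments by row sums of a mixing or coupling matrix, as in Rio [15], Chazottes et al. [2], and Kontorovich and Ramanan [9]. Bound (1) belongs to this line. Paulin [13] improved such bounds by partitioning the variables into blocks, which gives linear dependence on the mixing time of a Markov chain. Peligrad et al. [14] obtained a related gain for stationary sequences. We need neither stationarity nor a block structure. For sums of $[0,1]$-valued variables on finite spaces, Lemma 1 contains the row-sum bounds, blocked or not, with the Azuma–Hoeffding constant.

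The second line obtains linear dependence on $b$ from exact independence. Janson [7] treats dependency graphs, and Gavinsky et al. [5] treat functions of independent inputs in which each input is read by at most $b$ functions. Lemma 1 recovers the sub-Gaussian bound of [5] with $4b$ in place of $b$. It also allows dependent inputs and arbitrary weak influences in addition to the strong ones.

Dimension-free $\ell_\infty$-bounds are known for independent samples [4, 8] and for geometrically ergodic hidden Markov chains [10]. Chen et al. [3] recently obtained sharp uniform rates under Dobrushin's condition, which requires the total influence on each site to be below one. Our influences are defined sequentially and may have arbitrarily large sums. To our knowledge, the optimal error for a prescribed matrix of such influences has not been determined before.

Several ingredients are borrowed. Passing from an entropy inequality to a tail bound is Marton's method [11]. Summing variances over categories follows [10, 17]. The stopping argument in Lemma 2 is of the type used by Hoffmann-Jørgensen [6]. The mixed $\ell_2$ and $\ell_\infty$ constraints in Definition 2 resemble Montgomery-Smith's description of Rademacher tails [12].

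## 2. Theoretical results

Section 2.1 gives the concentration inequalities and Section 2.2 the main theorems. Degree distributions are treated in Section 2.3, and the dependence conditions are discussed in Section 2.4. Throughout, probability spaces are finite and null points are discarded. We condition only on values of positive probability.

### 2.1. Concentration inequalities under an influence matrix

We first recall the coefficients of [17].

**Definition 1.** For $i<j$, let $\delta^{(k)}_{i,j}$ be the largest difference between the values of $\mathbb P(B_{k,j}=1\mid B_{k,1},\dots,B_{k,i})$ at two histories that differ only in $B_{k,i}$. It is zero if there is no such pair. Set $\delta^{(k)}_{i,i}=1$, and $\delta^{(k)}_{i,j}=0$ for $i>j$. Define

$$\mathcal D_N=\max_k\frac1M\sum_{i=1}^M\Big(\sum_{j=1}^M\delta^{(k)}_{i,j}\Big)^2,\qquad \mathcal C_N=\frac1M\sum_{i\ne j}\sum_{k=0}^p\operatorname{Cov}(B_{k,i},B_{k,j}).$$

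The third coefficient of [17], $\Delta_N$, equals $\mathcal C_N$ whenever it is defined. Our new quantities restrict each column of an influence matrix to a Euclidean ball.

**Definition 2.** For $\delta\in[0,1]^{n\times M}$, let $\mathcal W(\delta)$ be the set of matrices $w$ such that

$$0\le w_{i,j}\le\delta_{i,j}\ \text{ for all } i,j,\qquad \sum_{i=1}^n w_{i,j}^2\le4\ \text{ for all } j.$$

For $u\ge0$, define

$$\Lambda(\delta)^2=\max_{w\in\mathcal W(\delta)}\sum_{i=1}^n\Big(\sum_{j=1}^M w_{i,j}\Big)^2,\qquad \Psi_\delta(u)=\max_{w,\,a}\ \sum_{j=1}^M\min\Big\{1,\sum_{i=1}^n a_iw_{i,j}\Big\}.$$

The second maximum is over $w\in\mathcal W(\delta)$ and $a\in[0,2]^n$ with $\|a\|_2^2\le u/2$. Finally, put $\mathcal L_N=\max_k\Lambda(\delta^{(k)})^2/M$.

In the variables $w_{i,j}^2$, computing $\Lambda(\delta)^2$ is a concave maximization under linear constraints. The following estimates often suffice.

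**Proposition 1.** *Let $\delta\in[0,1]^{n\times M}$.*

*(i) $\max_i\sum_j\delta_{i,j}\le\Lambda(\delta)$ and $\Lambda(\delta)^2\le\sum_i(\sum_j\delta_{i,j})^2$. Moreover, $1\le\mathcal L_N\le\mathcal D_N$.*

*(ii) If every row sums to at most $R$ after its $b$ largest entries are removed, then $\Lambda(\delta)\le2\sqrt{bM}+R\sqrt n$.*

*(iii) $\Psi_\delta(u)\le\Lambda(\delta)\sqrt{u/2}$ for $u\ge0$, and $\Lambda(\delta)\le2\Psi_\delta(u)$ for $u\ge1/2$.*

For the next two lemmas, let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration with $\mathcal F_0$ trivial. Let $Z_1,\dots,Z_M\in[0,1]$ be $\mathcal F_n$-measurable, and put $S=\sum_jZ_j$. Assume that for all $i,j$,

$$\max_A\mathbb E[Z_j\mid\mathcal F_i]-\min_A\mathbb E[Z_j\mid\mathcal F_i]\le\delta_{i,j}\quad\text{on every atom $A$ of }\mathcal F_{i-1}.\tag{3}$$

**Lemma 1.** *Under (3), for all $u\ge0$ and $t>0$,*

$$\mathbb P\big(|S-\mathbb ES|>\Psi_\delta(u)\big)\le2e^{-u},\qquad \mathbb P\big(|S-\mathbb ES|\ge t\big)\le2\exp\Big(-\frac{2t^2}{\Lambda(\delta)^2}\Big).$$

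The second lemma puts the variance in front of the exponential, which makes the bound summable over categories.

**Lemma 2.** *Under (3), for all $u\ge0$ and all positive $\ell\ge\Lambda(\delta)$,*

$$\mathbb P\big(|S-\mathbb ES|\ge2\ell+\Psi_\delta(u)\big)\le\frac{2\operatorname{Var}S}{\ell^2}\,e^{-u}.$$

### 2.2. Non-asymptotic bounds on the $\ell_\infty$-error and their optimality

Define the *effective dimension* $\kappa_N=(1+\mathcal C_N)/\mathcal L_N$, which is positive, and write $\log_+x=\max\{0,\log x\}$.

**Theorem 1.** *For every random graph $X$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\|\widehat F_N-F_N\|_\infty<\sqrt{\frac{\mathcal L_N}{M}}\ \min\left\{\sqrt{\frac12\log\frac{2(1+p)}\alpha},\ \ 2+\sqrt{\frac12\log_+\frac{2\kappa_N}{\alpha}},\ \ \sqrt{\frac{\kappa_N}{\alpha}}\right\}.$$

Since $\mathcal L_N\le\mathcal D_N$, the first entry with $\alpha=2/\max\{M,1+p\}^2$ implies (1). The third entry implies (2). The second has sub-Gaussian dependence on $\alpha$ and does not involve $p$. Its factor $\log\kappa_N$ is needed in general (Example 2), but it disappears when the categories share a bound on their influences.

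**Definition 3.** A matrix $\delta\in[0,1]^{n\times M}$ is an *envelope* if one of the following holds.

(a) $n=M$, and $\delta^{(k)}\le\delta$ entrywise for every $k$.

(b) There are functions $\xi_1,\dots,\xi_n$ of $X$, jointly determining $X$, with this property for all $i,j$: the conditional laws of $Y_j$ given two values of $(\xi_1,\dots,\xi_i)$ that differ only in $\xi_i$ are within total variation distance $\delta_{i,j}$.

An envelope of type (a) always exists, namely the entrywise maximum of the $\delta^{(k)}$. Type (b) lets us reveal edges or subgraphs instead of indicators.

**Theorem 2.** *Let $\delta$ be an envelope, let $\alpha\in(0,1)$, and put $u=\log(2/\alpha)$. With probability at least $1-\alpha$,*

$$\|\widehat F_N-F_N\|_\infty\le\frac{2\Lambda(\delta)+\Psi_\delta(u)}{M}\le\min\left\{\frac{5\,\Psi_\delta(u)}M,\ \ \frac{\Lambda(\delta)}M\Big(2+\sqrt{u/2}\Big)\right\}.$$

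**Theorem 3.** *Let $M=N$, let $\delta\in[0,1]^{M\times M}$ be any upper triangular matrix with unit diagonal, and let $\alpha\in(0,1/5]$. There are two laws $\mathbb P_+,\mathbb P_-$ of directed graphs on $N$ nodes, with the out-degrees as labels, such that $\delta$ is an envelope of type (a) under both and every estimator $\widetilde F(X)$ satisfies*

$$\max_{\pm}\ \mathbb P_\pm\left(\|\widetilde F(X)-F_N(\mathbb P_\pm)\|_\infty\ge\frac{\Psi_\delta(\log(2/\alpha))}{160\,M}\right)>\alpha.$$

Thus, over all models with envelope $\delta$ of type (a), the minimax error at confidence $1-\alpha$ is $\Psi_\delta(\log(2/\alpha))/M$ up to universal constants, and the empirical distribution attains it. By Proposition 1(iii), uniformly consistent estimation over a sequence of such classes is possible if and only if $\Lambda(\delta)=o(M)$.

### 2.3. Applications to degree distributions

We first consider strong local and weak global dependence, the condition used in [17, Section 2.3].

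**Corollary 1.** *Suppose that an $M\times M$ envelope has rows summing to at most $R$ after their $b$ largest entries are removed. Then, with probability at least $1-\alpha$,*

$$\|\widehat F_N-F_N\|_\infty\le\frac{2\sqrt b+R}{\sqrt M}\left(2+\sqrt{\frac12\log\frac2\alpha}\right).$$

*Conversely, let $M=N$, $1\le b\le M$, $0\le R\le M$ and $\alpha\le1/5$. For every estimator there is an out-degree model satisfying this assumption under which, with probability greater than $\alpha$, the error is at least*

$$\frac1{640}\min\left\{1,\ \max\{\sqrt b,R\}\sqrt{\frac{\log(2/\alpha)}{2M}}\right\}.$$

When no exceptional set of graphs is removed, the assumptions of [17, Corollary 1] give such an envelope, with $b=1+M_{\max}$ and $R=\alpha_{\max}$ in the notation used there. That corollary has rate $(b+R)\sqrt{\log N/N}$ and requires $b+R=o(\sqrt{N/\log N})$.

Corollary 1 shows that the exact condition for uniform consistency is $b=o(N)$ and $R=o(\sqrt N)$. Taking $\alpha=N^{-2}$ and applying the Borel–Cantelli lemma gives almost sure convergence when $b=o(N/\log N)$ and $R=o(\sqrt{N/\log N})$.

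The next result places the assumption on the edges, using couplings as in [2].

**Corollary 2.** *Let $X$ be undirected, and order its dyads as $e_1,\dots,e_n$, where $n=\binom N2$. Suppose that for each $i$ there are a set $\mathcal N_i$ of at most $b$ nodes and numbers $\Gamma_{i,f}\ge0$ such that:*

- *the conditional laws of $X$ given two values of $(X_{e_1},\dots,X_{e_i})$ that differ only in $X_{e_i}$ can be coupled so that each dyad $f$ disagrees with probability at most $\Gamma_{i,f}$;*
- *$\sum_{f\not\subseteq\mathcal N_i}\Gamma_{i,f}\le\varepsilon$.*

*Then, with probability at least $1-\alpha$, the degree distribution satisfies*

$$\|\widehat F_N-F_N\|_\infty\le\left(2\sqrt{\frac bN}+\sqrt2\,\varepsilon\right)\left(2+\sqrt{\frac12\log\frac2\alpha}\right).$$

Inhomogeneous Bernoulli graphs have $b=2$ and $\varepsilon=0$, so their error is $O_{\mathbb P}(N^{-1/2})$ at every density. By comparison, [17, Corollary 2] gives $\sqrt{(1+2\bar d)/(\alpha N)}$, where $\bar d$ is the average expected degree. Local dependence random graphs [16] have $\varepsilon=0$, with $b$ twice the largest block size.

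In these two product models, the same rates with an extra factor $\sqrt{\log N}$ also follow from [5] and a union bound. Corollary 2 requires no product structure.

### 2.4. Discussion of the dependence conditions

We specify examples through their labels. Any labels in $\{0,\dots,N-1\}$ can be realized as out-degrees, by letting node $j$ point to the next $Y_j$ nodes in cyclic order.

**Example 1 (a polynomial gain).** Take independent blocks of $2b$ binary labels, $b\ge2$. In each block, the first $b$ labels are independent Bernoulli$(1/b)$ variables and the last $b$ all equal their maximum.

Each early label has influence at least $(1-1/b)^{b-1}\ge1/e$ on each late label of its block. Hence $\mathcal D_N\ge b^2/(2e^2)$, whereas $\mathcal L_N\le8b$ by Proposition 1(ii). Also $\mathcal C_N\ge0$. For $b\asymp M^{2/3}$ and $\alpha=2/M^2$, both (1) and (2) exceed one for large $M$, while Theorem 1 gives $O(M^{-1/6}\sqrt{\log M})$.

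**Example 2 (the effective dimension is needed).** Let $M=mK^3$. Divide the units into $K$ groups, each consisting of $m$ runs of $K^2$ consecutive units. All units of a run in group $g\in\{0,\dots,K-1\}$ share one uniform label from $\{2g,2g+1\}$, independently across runs.

For a category of group $g$, the only nonzero off-diagonal influences are those of the first unit of each run in that group on the rest of its run. These equal one. Consequently

$$\mathcal L_N=\mathcal D_N=K+1-K^{-3},\qquad \mathcal C_N=(K^2-1)/2.$$

As $m\to\infty$, the central limit theorem shows that $\sqrt{M/\mathcal L_N}\,\|\widehat F_N-F_N\|_\infty$ converges in law to $\frac12\sqrt{K/\mathcal L_N}$ times the largest absolute value of $K$ independent standard normal variables. As $K\to\infty$, this limit is $(1+o_{\mathbb P}(1))\sqrt{\frac12\log\kappa_N}$. The leading constant in the second entry of Theorem 1 is therefore sharp.

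Finally, suppose that $\mathbb P(X\in\mathbb X_0)\ge1-r$. Our upper bounds may be applied to the law of $X$ given $X\in\mathbb X_0$. This adds at most $r$ to both the error and the failure probability. The influences must then be computed under that conditional law, which differs from the convention of [17, Theorem 2].

## 3. Conclusions

The error of an empirical distribution of graph statistics is governed by the row sums of the influence matrix after its columns have been restricted to a Euclidean ball. This strengthens the main theorem of [17] without further assumptions, and gives the minimax error for every common influence matrix. The optimality is worst-case over models with given influences, so particular models may converge faster. We have not treated random normalizations, such as division by the edge count in the edgewise shared partner distribution.

## Appendix: Proofs of theoretical results

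Write $\mathrm{KL}$ for relative entropy. We use its chain rule and two standard inequalities, valid for any function $f$ and event $E$:

$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f,\qquad P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.$$

The first is the Gibbs variational inequality. The second is the Bretagnolle–Huber inequality [1].

**Proof of Proposition 1.** (i) The matrix obtained by keeping one row of $\delta$ and setting the others to zero lies in $\mathcal W(\delta)$. This gives the first inequality. The second follows from $w\le\delta$, and it implies $\mathcal L_N\le\mathcal D_N$. The identity matrix lies in $\mathcal W(\delta^{(k)})$, so $\mathcal L_N\ge1$.

(ii) For $w\in\mathcal W(\delta)$, the Cauchy–Schwarz inequality gives $\sum_jw_{i,j}\le\sqrt b\,(\sum_jw_{i,j}^2)^{1/2}+R$. Take the Euclidean norm over $i$ and use $\sum_{i,j}w_{i,j}^2\le4M$.

(iii) The first claim follows from $\sum_{i,j}a_iw_{i,j}\le\|a\|_2\Lambda(\delta)$. For the second, assume $\Lambda=\Lambda(\delta)>0$, let $w$ attain $\Lambda$, and put $a_i=\sum_jw_{i,j}/(2\Lambda)$. Then $\|a\|_2=1/2$, so $a$ is admissible for $u\ge1/2$, and $\sum_ia_iw_{i,j}\le1$ for every $j$. Hence $\Psi_\delta(u)\ge\sum_{i,j}a_iw_{i,j}=\Lambda/2$. ∎

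**Proof of Lemma 1.** Let $Q$ be any probability measure on the space. For an atom $A$ of $\mathcal F_{i-1}$ with $Q(A)>0$, let $h_i(A)$ be the relative entropy of $Q(\cdot\mid A)$ with respect to $\mathbb P(\cdot\mid A)$, both restricted to $\mathcal F_i$. Put

$$h_i=\sum_AQ(A)\,h_i(A),\qquad a_i=\min\{2,\sqrt{h_i/2}\}.$$

By the chain rule, $\|a\|_2^2\le\frac12\sum_ih_i\le\frac12\mathrm{KL}(Q\|\mathbb P)$.

In Steps 1–3 we fix $j$ and write $Z=Z_j$, $\delta_i=\delta_{i,j}$ and $m_i=\mathbb E[Z\mid\mathcal F_i]$. We show that there is a vector $w$ with $0\le w_i\le\delta_i$ and $\|w\|_2\le2$ such that

$$\mathbb E_QZ-\mathbb EZ\le\sum_ia_iw_i.\tag{4}$$

*Step 1: a logarithmic transform.* For $\lambda\in(0,1]$, let $\phi(z)=\lambda^{-1}\log(1+\lambda z)$. On $[0,1]$ this function is 1-Lipschitz and satisfies $z-\lambda/2\le\phi(z)\le z$. With $U_i=\phi(m_i)-\phi(m_{i-1})$, telescoping gives

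$$\mathbb E_QZ-\mathbb EZ\le\frac\lambda2+\sum_i\mathbb E_QU_i.\tag{5}$$

Fix an atom $A$ of $\mathcal F_{i-1}$. By (3), $U_i$ ranges over an interval of length at most $\delta_i$ on $A$. Also $|U_i|\le\delta_i$, because $m_{i-1}$ is an average of the values of $m_i$ on $A$.

Let $\psi(\theta)=\log\mathbb E[e^{\theta U_i}\mid A]$. Then $\psi''\le\delta_i^2/4$, since $\psi''$ is the variance of $U_i$ under a tilted law. Moreover $\psi(0)=\psi(\lambda)=0$, since $e^{\lambda U_i}=(1+\lambda m_i)/(1+\lambda m_{i-1})$ has conditional mean one.

The function $\delta_i^2\theta(\theta-\lambda)/8-\psi(\theta)$ is thus convex and vanishes at $0$ and $\lambda$. It is therefore nonnegative for $\theta\ge\lambda$. Apply the variational inequality to $\theta U_i$ on each atom and average under $Q$. This yields

$$\mathbb E_QU_i\le\frac{h_i}\theta+\frac{\delta_i^2(\theta-\lambda)}8,\qquad\theta\ge\lambda.\tag{6}$$

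*Step 2: choosing $\theta$.* Put $w_i(\lambda)=\min\{\delta_i,4a_i/\lambda\}$. We claim that

$$\mathbb E_QU_i\le a_iw_i(\lambda)-\frac\lambda8\,w_i(\lambda)^2.\tag{7}$$

If $\delta_i=0$, both sides vanish. If $h_i>8$, then $a_i=2$ and $w_i(\lambda)=\delta_i$, and (7) follows from $U_i\le\delta_i\le2\delta_i-\lambda\delta_i^2/8$. In the remaining cases $\delta_i>0$ and $h_i=2a_i^2$.

- If $4a_i/\lambda\le\delta_i$, take $\theta=\lambda$ in (6). The resulting bound $2a_i^2/\lambda$ equals the right side of (7).
- If $4a_i/\lambda>\delta_i$, take $\theta=4a_i/\delta_i>\lambda$. The resulting bound $a_i\delta_i-\lambda\delta_i^2/8$ again equals the right side of (7).

Combining (5) and (7),

$$\mathbb E_QZ-\mathbb EZ\le\sum_ia_iw_i(\lambda)+\frac\lambda8\big(4-\|w(\lambda)\|_2^2\big).\tag{8}$$

*Step 3: choosing $\lambda$.* Each $w_i(\lambda)$ is continuous and nonincreasing on $(0,1]$, so one of three cases occurs.

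- If $\|w(\lambda)\|_2=2$ for some $\lambda$, then (8) gives (4) with $w=w(\lambda)$.
- If $\|w(\lambda)\|_2<2$ for all $\lambda$, let $\lambda\downarrow0$ in (8) and take $w=\lim_{\lambda\downarrow0} w(\lambda)$.
- If $\|w(1)\|_2>2$, take $w=2w(1)/\|w(1)\|_2$. Since $a_i\ge w_i(1)/4$, we get $\sum_ia_iw_i\ge\|w(1)\|_2/2>1$, and (4) holds because $Z\in[0,1]$.

*Step 4: summing over $j$.* The vector $a$ does not depend on $j$, and the vectors in (4) form the columns of a matrix in $\mathcal W(\delta)$. Since also $\mathbb E_QZ_j-\mathbb EZ_j\le1$,

$$\mathbb E_QS-\mathbb ES\le\Psi_\delta\big(\mathrm{KL}(Q\|\mathbb P)\big).$$

Taking $Q=\mathbb P(\cdot\mid E)$ for an event $E$ of positive probability gives

$$\mathbb E[S\mid E]-\mathbb ES\le\Psi_\delta\big(\log(1/\mathbb P(E))\big).$$

For $E=\{S-\mathbb ES>\Psi_\delta(u)\}$, the left side exceeds $\Psi_\delta(u)$. As $\Psi_\delta$ is nondecreasing, $\mathbb P(E)\le e^{-u}$.

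For $E=\{S-\mathbb ES\ge t\}$, Proposition 1(iii) gives $t\le\Lambda(\delta)\sqrt{\frac12\log(1/\mathbb P(E))}$, so $\mathbb P(E)\le\exp(-2t^2/\Lambda(\delta)^2)$.

The lower tails follow by replacing each $Z_j$ with $1-Z_j$. ∎

**Proof of Lemma 2.** Let $T_i=\mathbb E[S\mid\mathcal F_i]-\mathbb ES$, and let $\tau$ be the first $i$ with $|T_i|\ge\ell$. Kolmogorov's maximal inequality for martingales gives $\mathbb P(\tau\le n)\le\operatorname{Var}S/\ell^2$.

By (3) and Proposition 1(i), $|T_i-T_{i-1}|\le\sum_j\delta_{i,j}\le\ell$. Hence $|T_\tau|<2\ell$ on $\{\tau\le n\}$. The event in the lemma therefore implies both $\tau\le n$ and $|T_n-T_\tau|>\Psi_\delta(u)$.

Let $A\subseteq\{\tau=i\}$ be an atom of $\mathcal F_i$. Under $\mathbb P(\cdot\mid A)$, the filtration restricted to $A$ is trivial up to time $i$, and the later conditional expectations are unchanged. Thus (3) holds with the same $\delta$, and Lemma 1 gives

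$$\mathbb P\big(|T_n-T_i|>\Psi_\delta(u)\mid A\big)\le2e^{-u}.$$

Multiply by $\mathbb P(A)$ and sum over all such $i$ and $A$. ∎

**Proof of Theorem 1.** For each $k$, condition (3) holds with $Z_j=B_{k,j}$, $\mathcal F_i=\sigma(B_{k,1},\dots,B_{k,i})$ and $\delta=\delta^{(k)}$. Mutual exclusivity gives $\sum_k\operatorname{Var}B_{k,j}<1$, so

$$0\le\sum_k\operatorname{Var}s_k<M(1+\mathcal C_N).\tag{9}$$

In particular, $\kappa_N>0$. The three thresholds in the theorem are deterministic, so it suffices to prove the bound for each separately.

For the first, Lemma 1 and a union bound give

$$\mathbb P(\|\widehat F_N-F_N\|_\infty\ge t)\le2(1+p)\exp(-2Mt^2/\mathcal L_N).$$

For the second, apply Lemma 2 to each $s_k$ with $\ell=\sqrt{M\mathcal L_N}$. Proposition 1(iii) gives $\Psi_{\delta^{(k)}}(u)\le\ell\sqrt{u/2}$. Summing over $k$ and using (9),

$$\mathbb P\left(\|\widehat F_N-F_N\|_\infty\ge\sqrt{\mathcal L_N/M}\,\big(2+\sqrt{u/2}\big)\right)\le2\kappa_Ne^{-u}.$$

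Now take $u=\log_+(2\kappa_N/\alpha)$.

For the third, as in [17], Chebyshev's inequality and (9) bound the probability of an error of at least $t$ by $(1+\mathcal C_N)/(Mt^2)$. ∎

**Proof of Theorem 2.** Let $\mathcal F_{k,i}=\sigma(B_{k,1},\dots,B_{k,i})$ in case (a), and $\mathcal F_{k,i}=\sigma(\xi_1,\dots,\xi_i)$ in case (b). In both cases (3) holds for every $k$, with $Z_j=B_{k,j}$ and the same matrix $\delta$. Define

$$d_{i,j,k}=\mathbb E[B_{k,j}\mid\mathcal F_{k,i}]-\mathbb E[B_{k,j}\mid\mathcal F_{k,i-1}],\qquad w_{i,j}=\Big(\sum_k\mathbb E\,d_{i,j,k}^2\Big)^{1/2}.$$

We show that $w\in\mathcal W(\delta)$.

In case (a), put $q=\mathbb P(B_{k,i}=1\mid\mathcal F_{k,i-1})$. Given $\mathcal F_{k,i-1}$, the centered variable $d_{i,j,k}$ takes at most two values, at distance at most $\delta_{i,j}$, with probabilities $q$ and $1-q$. Its conditional variance is at most $\delta_{i,j}^2q$. Therefore

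$$w_{i,j}^2\le\delta_{i,j}^2\sum_k\mathbb P(B_{k,i}=1)\le\delta_{i,j}^2.$$

In case (b), fix a value of $(\xi_1,\dots,\xi_{i-1})$. Let $\pi,\pi'$ be the conditional laws of $Y_j$ corresponding to two conditionally independent draws of $\xi_i$. The sum over $k$ of the conditional variances of $d_{i,j,k}$ equals $\frac12\mathbb E\sum_{k=0}^p(\pi_k-\pi'_k)^2$. This is at most $\delta_{i,j}^2$, because $\|\pi-\pi'\|_\infty\le\delta_{i,j}$ and $\|\pi-\pi'\|_1\le2\delta_{i,j}$.

In both cases, orthogonality of martingale increments gives $\sum_iw_{i,j}^2=\sum_k\operatorname{Var}B_{k,j}\le1$. Thus $w\in\mathcal W(\delta)$. By orthogonality and Minkowski's inequality,

$$\sum_k\operatorname{Var}s_k=\sum_i\sum_k\mathbb E\Big(\sum_jd_{i,j,k}\Big)^2\le\sum_i\Big(\sum_jw_{i,j}\Big)^2\le\Lambda(\delta)^2.$$

If $\Lambda(\delta)=0$, the error is zero. Otherwise, apply Lemma 2 with $\ell=\Lambda(\delta)$ and sum over $k$. The total failure probability is at most $2e^{-u}=\alpha$. The second inequality of the theorem follows from Proposition 1(iii), since $u>\log2>1/2$. ∎

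**Proof of Theorem 3.** Put $u=\log(2/\alpha)$, and let $(w,a)$ attain $\Psi=\Psi_\delta(u)$. After shrinking columns of $w$, we may assume that $\sum_ia_iw_{i,j}\le1$ for all $j$ and that $\Psi=\sum_{i\le j}a_iw_{i,j}$.

For a set $I\subseteq\{1,\dots,M\}$ and $j\notin I$, write $v_j=\sum_{i\in I}a_iw_{i,j}\le1$. Averaging over a uniformly random $I$ shows that some $I$ satisfies

$$\sum_{i\in I}a_iw_{i,i}+\sum_{j\notin I}v_j\ge\frac\Psi4.\tag{10}$$

*Construction.* Under $\mathbb P_\pm$, let $\zeta_i\in\{-1,1\}$, $i\in I$, be independent with means $\pm\mu_i$, where $\mu_i=a_i/4\le1/2$. Set $Y_i=(1+\zeta_i)/2$ for $i\in I$. Given $\zeta$, let the other labels be independent Bernoulli variables with

$$\mathbb P_\pm(Y_j=1\mid\zeta)=\frac12+\frac12\sin\Big(\frac12\sum_{i\in I}w_{i,j}\zeta_i\Big),\qquad j\notin I.$$

Node $j$ points to node $j+1$ modulo $N$ exactly when $Y_j=1$, and there are no other edges.

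*Influences.* Since $w$ is upper triangular, a label $Y_j$ with $j\notin I$ uses only signs with smaller indices. Conditioning on $Y_1,\dots,Y_i$ therefore leaves the law of the later signs unchanged.

Changing $Y_i$ with $i\notin I$ has no effect on later labels. Changing $Y_i$ with $i\in I$ has no effect on later labels in $I$, and changes the conditional probability of $Y_j=1$, $j\notin I$, by at most $w_{i,j}/2\le\delta_{i,j}$. For $k\in\{0,1\}$, the indicators $B_{k,i}$ carry the same information as the labels, and for $k\ge2$ they vanish. Hence $\delta$ is an envelope of type (a) under both laws.

*Separation.* Fix $j\notin I$, and put $y_i=w_{i,j}/2\in[0,1/2]$. Then

$$\mathbb E_+\sin\Big(\sum_{i\in I}y_i\zeta_i\Big)=\operatorname{Im}\prod_{i\in I}\big(\cos y_i+\sqrt{-1}\,\mu_i\sin y_i\big).$$

The product has modulus at least $\prod_i\cos y_i\ge1-\sum_iw_{i,j}^2/8\ge1/2$. Its argument is $\varphi=\sum_i\arctan(\mu_i\tan y_i)$.

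Concavity of $\arctan$ on $[0,\infty)$ and the bound $\tan y_i\le2y_i$ give

$$\mu_iy_i\le\arctan(\mu_i\tan y_i)\le2\mu_iy_i.$$

Thus $v_j/8\le\varphi\le v_j/4\le1/4$, and so $\sin\varphi\ge4\varphi/5\ge v_j/10$. It follows that $\mathbb E_+Y_j-1/2\ge v_j/40$.

For $i\in I$, we have $\mathbb E_+Y_i-1/2=a_i/8\ge a_iw_{i,i}/40$. By (10) and the symmetry $\zeta\mapsto-\zeta$,

$$F_{N,1}(\mathbb P_+)-\frac12=\frac12-F_{N,1}(\mathbb P_-)\ge\frac{\Psi}{160M}.\tag{11}$$

*Testing.* The two laws share the same conditional distribution given $\zeta$. Hence

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\sum_{i\in I}\mu_i\log\frac{1+\mu_i}{1-\mu_i}\le\frac83\sum_{i\in I}\mu_i^2\le\frac u{12}.$$

Apply the Bretagnolle–Huber inequality to $E=\{\widetilde F_1(X)\le1/2\}$. By (11), under one of the two laws the error is at least $\Psi/(160M)$ with probability at least $\frac14(\alpha/2)^{1/12}$. This exceeds $\alpha$ whenever $\alpha<2^{-25/11}$, and $2^{-25/11}>1/5$. ∎

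**Proof of Corollary 1.** The upper bound follows from Theorem 2 and Proposition 1(ii).

For the lower bound, take the upper triangular matrix with $\delta_{i,j}=1$ for $0\le j-i<b$ and $\delta_{i,j}=R/M$ for $j-i\ge b$. It satisfies the assumption on the rows. Let $u=\log(2/\alpha)>2$, and set every $a_i$ equal to $\bar a=\min\{1,\sqrt{u/(2M)}\}\ge M^{-1/2}$. Both matrices

$$w_{i,j}=\frac{\mathbb 1(0\le j-i<b)}{\sqrt b},\qquad w'_{i,j}=\frac{\min\{R,\sqrt M\}}{M}\,\mathbb 1(i\le j)$$

belong to $\mathcal W(\delta)$. There are at least $M/2$ columns with $j\ge M/2$, and each of them satisfies

$$\sum_ia_iw_{i,j}\ge\frac{\bar a\sqrt b}2,\qquad \sum_ia_iw'_{i,j}\ge\frac{\min\{\bar aR,1\}}2.$$

Using $\max\{\sqrt b,R\}\ge1$, we obtain

$$\Psi_\delta(u)\ge\frac M4\min\big\{1,\ \bar a\max\{\sqrt b,R\}\big\}=\frac M4\min\left\{1,\ \max\{\sqrt b,R\}\sqrt{\frac u{2M}}\right\}.$$

Theorem 3 completes the proof. ∎

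**Proof of Corollary 2.** Take $\xi_i=X_{e_i}$. The degree of node $j$ can differ between two coupled graphs only if a dyad containing $j$ differs. We therefore obtain an envelope of type (b) by setting

$$\delta_{i,j}=1\ \text{ for } j\in\mathcal N_i,\qquad \delta_{i,j}=\min\Big\{1,\sum_{f\ni j}\Gamma_{i,f}\Big\}\ \text{ for } j\notin\mathcal N_i.$$

Every dyad has two endpoints, so $\sum_{j\notin\mathcal N_i}\delta_{i,j}\le2\varepsilon$. Proposition 1(ii), with $M=N$ and $n\le N^2/2$, gives $\Lambda(\delta)\le2\sqrt{bN}+\sqrt2\,\varepsilon N$. Apply Theorem 2. ∎
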